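\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newcommand{\qedsymbol}{\hfill $\blacksquare$}
\newcommand{\pf}{\textsc{Pf}}
\newcommand{\edf}{\textsc{Edf}}
\newcommand{\lrs}{\textsc{Lrs}}
\newcommand{\bds}{\textsc{Bds}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}
\title{The Headroom Needed to Follow an Electric Vehicle Charging Profile Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A charging site for electric vehicles (EVs) may have to plan its aggregated power long before it learns which vehicles will come. Because each vehicle has a maximum charging rate, such a profile cannot always be followed online, even if it suffices in hindsight. We ask by what factor the profile has to be exceeded.

We first show that no constant factor is enough. For a horizon of $m$ time slots of arbitrary lengths, the best possible factor is $(1+o(1))\ln m/\ln\ln m$. It is attained by a deterministic algorithm based on maximum flows. Neither randomization nor chargers that are faster by a constant factor improve the leading term.

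We then study the dependence on the ratio $\Delta$ between the highest and the lowest planned power. With chargers that are faster by any fixed factor greater than one, a factor $O((\log\log\Delta)^2)$ suffices in continuous time, for any number of vehicles, and $\Omega(\log\log\Delta/\log\log\log\Delta)$ is necessary. The previous guarantee was linear in $\Delta$.
\end{abstract}

\section{Introduction}
The operator of a parking lot for electric vehicles (EVs) works on two time scales. The aggregated power is purchased, or agreed with the grid operator, in advance. The departure time, energy demand and maximum charging rate of an EV become known only when it is plugged in. Even a perfect plan therefore leaves an online problem, namely to divide the planned power among the vehicles.

Winschermann et al.~\cite{W} model EV charging as speed scaling with job-specific speed limits. Without such limits, Earliest Deadline First (\edf) follows every feasible profile. With them, \cite{W} proves that no deterministic online rule does so. This leaves open whether a small safety margin repairs the problem. We study the factor by which an online schedule must be allowed to exceed the profile, and call it the \emph{headroom}.

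The closest quantitative result is due to Chen et al.~\cite{sLLF}. Their smoothed least-laxity-first algorithm meets all deadlines if both the power limit and the charging rates are multiplied by a factor of order $\Delta$, the ratio between the largest and smallest power limit. Their bound for unchanged charging rates is also at least linear in $\Delta$, and it restricts the arrivals. That algorithm does not look at future power limits, whereas we give the scheduler the whole profile, as in~\cite{W}. Supply that is itself revealed online is also studied in~\cite{Sub,Li}.

For a constant profile and unit speed limits, our question is a form of online machine minimization~\cite{PSTW,CMS,IMPS}. There, doubling all speeds is enough for \edf~\cite{PSTW}. Our lower bound relies on a varying profile and does not apply to this special case. For a varying profile with $m$ slots, one can regard the slots as machines and fix the schedule of each job on arrival. The exponential potential method of online load balancing~\cite{AAFPW} then gives headroom $O(\log m)$. This order is optimal for load balancing~\cite{ANR}, but a charging schedule can be revised until it is executed. We know of no earlier superconstant lower bound on the headroom, and of no general upper bound below $\log m$.

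Our contributions are the following.
\begin{itemize}
\item We prove that the headroom is unbounded, even for unimodal profiles, randomized algorithms and chargers that are faster by any constant factor.
\item We give a flow-based algorithm with headroom $(1+o(1))\ln m/\ln\ln m$. This matches the lower bound, including the leading constant.
\item For chargers that are faster by a factor $1+\varepsilon$, we give an algorithm with headroom $O(\varepsilon^{-3}(\log\log\Delta)^2)$. It needs no time grid, and for fixed $\varepsilon$ it is optimal up to the power of $\log\log\Delta$.
\end{itemize}

Section~\ref{sec:problem} defines the model, and Section~\ref{sec:lower} proves the lower bound. The two algorithms are presented in Sections~\ref{sec:slots} and~\ref{sec:range}. Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}
We use the Deadline-Based Speed-Scaling with Speed Limits (DSL) model of~\cite{W}. An instance is a finite set of jobs. Job $j$ has a workload $p_j>0$, a speed limit $\ell_j$, and a window $W_j=[r_j,d_j)$ inside the horizon $[0,T)$. A schedule $s$ assigns a speed $s_j(t)\ge0$ to each job at each time. Its speed profile is $\pf_s(t)=\sum_j s_j(t)$.

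\begin{defn}
Let $\sigma\ge1$. A schedule is \emph{$\sigma$-feasible} if for every job $j$
\begin{enumerate}
\item[(i)] $\int_{W_j}s_j(t)\,dt=p_j$,
\item[(ii)] $s_j(t)=0$ outside $W_j$, and
\item[(iii)] $s_j(t)\le\sigma\ell_j$ for all $t$.
\end{enumerate}
For $\sigma=1$ we call it \emph{feasible}.
\end{defn}

A \emph{planned profile} is a positive step function $P$ on $[0,T)$, and its \emph{range} is $\max P/\min P$. An instance \emph{fits} $P$ if it has a feasible schedule $s^*$ with $\pf_{s^*}\le P$. An online algorithm knows $P$ from the start and learns of job $j$ at time $r_j$.

\begin{defn}
An online algorithm is \emph{$(c,\sigma)$-tracking} if, whenever the instance fits $P$, it produces a $\sigma$-feasible schedule $s$ with $\pf_s(t)\le cP(t)$ for all $t$.
\end{defn}

An input is \emph{slotted} if the horizon is partitioned into intervals $M_1,\dots,M_m$, known in advance, such that $P$ is constant on each of them and every window is a union of them. These slots may have different lengths.

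Let $c_{\rm slot}(m)$ be the infimum of all $c$ for which a deterministic $(c,1)$-tracking algorithm exists on inputs with at most $m$ slots. Let $c_{\rm range}(\Delta,\sigma)$ be the corresponding infimum for $(c,\sigma)$-tracking on all inputs, slotted or not, of range at most $\Delta$.

\section{Limits of online scheduling}\label{sec:lower}
We construct a profile that starts low, jumps up, and then decays. In the decaying part, each job has essentially one useful slot. The earlier slots are too short for its speed limit, and the later ones lie after its deadline. During the low part, we build up a backlog for one of these slots by releasing work on ever smaller subsets of them. The idea of shrinking subsets comes from load balancing~\cite{ANR} and cup games~\cite{DS,KN}.

\begin{lem}\label{lem:lower}
Let $K\ge1$ and $D\ge2$ be integers, let $\sigma\ge1$, and put $N=D^K$ and $R=\sigma D+1$. There are a profile $P$ with $K+N$ slots and range $R^{N-1}$, and a random instance with fewer than $2N$ jobs, such that:
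\begin{enumerate}
\item[(i)] there is always a feasible schedule with profile exactly $P$;
\item[(ii)] for every online algorithm, possibly randomized, that produces a $\sigma$-feasible schedule $s$, the ratio $\gamma=\sup_t\pf_s(t)/P(t)$ satisfies
\[
\E\gamma\ge\frac{(K+1)(D-1)}{D+K}.
\]
\end{enumerate}
\end{lem}
\textit{Proof of Lemma~\ref{lem:lower}:}
For $1\le k\le K$, slot $M_k$ has length $D^{K-k}$ and $P=1$ on it. For $1\le i\le N$, slot $M_{K+i}$ has length $R^{i-N}$ and $P=R^{N-i}$ on it. A job of \emph{type} $i$ has workload $1$, speed limit $R^{N-i}$, and its deadline at the end of $M_{K+i}$.

Let $X_0=\{1,\dots,N\}$. For $1\le k\le K$, let $X_k$ be a uniformly random subset of $X_{k-1}$ of size $D^{K-k}$. For $0\le k\le K$, release one job of each type in $X_k$ at the start of $M_{k+1}$. This gives $\sum_kD^{K-k}<2N$ jobs.

For (i), let $1\le k\le K$. Among the jobs released at the start of $M_k$, run those with type in $X_k$ throughout $M_k$ at speed $D^{k-K}\le1$. This completes them at aggregated speed $1$. Of each type $i$, only the job released last remains. Run it at its speed limit throughout $M_{K+i}$.

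For (ii), assume $\E\gamma<\infty$. Let $Y_k$ be the unfinished work per type, averaged over $X_k$, just after the releases at the start of $M_{k+1}$. Then $Y_0=1$. For $1\le k\le K$, the algorithm processes at most $\gamma|X_{k-1}|/D$ work in $M_k$. Given everything up to the end of $M_k$, the set $X_k$ is still a uniform subset of $X_{k-1}$. Hence $\E Y_k\ge\E Y_{k-1}-\E\gamma/D+1$, and so
\begin{equation}\label{eq:backlog}
\E Y_K\ge K+1-K\,\E\gamma/D.
\end{equation}
Write $X_K=\{i\}$. The slots $M_{K+1},\dots,M_{K+i-1}$ have total length less than $R^{i-N}/(R-1)$. In them, each of the $K+1$ jobs of type $i$ receives at most $\sigma/(R-1)=1/D$ work. At most $\gamma$ work is processed in $M_{K+i}$. Thus $Y_K\le(K+1)/D+\gamma$, which together with~\eqref{eq:backlog} proves (ii).
\qedsymbol

\begin{thm}\label{thm:lower}
For every fixed $\sigma\ge1$,
\begin{align*}
c_{\rm slot}(m)&\ge(1-o(1))\frac{\ln m}{\ln\ln m},\\
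c_{\rm range}(\Delta,\sigma)&\ge(1-o(1))\frac{\ln\ln\Delta}{\ln\ln\ln\Delta}.
\end{align*}
Both bounds also hold for the expected headroom of randomized algorithms that produce $\sigma$-feasible schedules.
\end{thm}
\textit{Proof of Theorem~\ref{thm:lower}:}
Take $D=\lceil K\ln K\rceil$. The bound of Lemma~\ref{lem:lower} is then $(1-o(1))K$. Both $\ln(K+N)$ and $\ln\ln R^{N-1}$ equal $(1+o(1))K\ln K$. Now choose the largest $K$ with $K+N\le m$, respectively with $R^{N-1}\le\Delta$.
\qedsymbol

Different speed limits are not essential here. For integer $\sigma$, each job can be split into $\ell_j$ equal jobs with speed limit $1$. The theorem therefore also covers identical machines whose number varies according to a known timetable.

\section{Slotted scheduling}\label{sec:slots}
This section matches the first bound of Theorem~\ref{thm:lower} with the \emph{Layered Reservation Scheduler} (\lrs). The algorithm reserves future capacity for all unfinished work, in layers of slightly more than the planned volume. In addition, it spends a budget in the current slot on working ahead. This frees reservations, and makes the need for a further layer rare.

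\subsection{Preliminaries}
Let $C_i=\int_{M_i}P(t)\,dt$, and write $C(X)=\sum_{i\in X}C_i$ for a set $X$ of slots. Put $u_{ij}=\ell_j|M_i|$ if $M_i\subseteq W_j$, and $u_{ij}=0$ otherwise. Fix a feasible schedule $s^*$ with $\pf_{s^*}\le P$, and let $o_j(X)$ be the work it does on job $j$ in the slots of $X$. Then
\begin{equation}\label{eq:cut}
p_j-\sum_{i\notin X}u_{ij}\le o_j(X),\qquad \sum_jo_j(X)\le C(X).
\end{equation}

The parameters of \lrs\ are $\varepsilon\in(0,1]$, $\beta\ge2$ and $b=2\beta/\varepsilon$. Slot $i$ has an integer \emph{level} $h_i$, which never decreases. Its initial value $h_i^0$ is determined by
\begin{equation}\label{eq:init}
1\le\beta^{h_i^0}C_i<\beta .
\end{equation}
The slot has \emph{layers} $k=h_i^0,\dots,h_i$, each of capacity $(1+\varepsilon)C_i$. Layer $h_i$ is \emph{open}, and the others are \emph{closed}. Raising the level by one closes the open layer and opens an empty one.

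The work of job $j$ reserved in layer $k$ of slot $i$ is denoted by $x_{ij}^k$ and is initially zero. Each released job has an integer \emph{rank} $\rho_j$. A slot is \emph{pending} until the algorithm starts to execute it. The \emph{movable work} $f_j$ is the sum of $x_{ij}^{\rho_j}$ over all pending slots $i$ of level $\rho_j$.

\subsection{Algorithm formulation}
For each integer $k$ we use a network $G_k$. Its vertices are the jobs of rank $k$, the pending slots of level $k$, and a sink. The edge from job $j$ to slot $i$ carries flow $x_{ij}^k$ and has capacity $u_{ij}-\sum_{k'<k}x_{ij}^{k'}$. The edge from slot $i$ to the sink carries the inflow of $i$ and has capacity
\[
(1+\varepsilon)C_i-\sum_{j:\rho_j>k}x_{ij}^k .
\]
Augmenting along a residual path from job $j$ to the sink increases the total reservation of $j$. Other jobs on the path move between slots but keep their totals.

Algorithm~\ref{alg:lrs} describes one slot. The networks are layered versions of the one used offline in~\cite{W}, and the levels play a role similar to the labels of push-relabel algorithms~\cite{GT}.

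\begin{algorithm}
\caption{\lrs\ at the start of slot $\tau$}\label{alg:lrs}
\begin{algorithmic}[1]
\FOR{each newly released job $j$}
\STATE $\rho_j=\min_{i\ge\tau}h_i$
\STATE\label{st:aug} Augment from $j$ to the sink of $G_{\rho_j}$ as much as possible, up to a total reservation of $p_j$
\IF{the total reservation of $j$ is less than $p_j$}
\STATE\label{st:close} Raise by one the level of each slot reachable from $j$ in the residual graph of $G_{\rho_j}$
\STATE $\rho_j=\rho_j+1$; go to Step~\ref{st:aug}
\ENDIF
\ENDFOR
\STATE Mark slot $\tau$ as no longer pending; $q=bC_\tau$
\FOR{each released job $j$, by non-increasing rank}
\STATE\label{st:extra} $e_j=\min\{u_{\tau j}-\sum_kx_{\tau j}^k,\ f_j,\ q\}$
\STATE Cancel $e_j$ of the movable work of $j$; $q=q-e_j$
\STATE Process $e_j+\sum_kx_{\tau j}^k$ work of $j$ at constant speed in $M_\tau$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call one pass of the first loop the \emph{insertion} of $j$, and we call $e_j$ \emph{extra work}. The rank of a job does not change after its insertion.

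\subsection{Algorithm analysis}
We begin with the invariants of the algorithm.

\begin{lem}\label{lem:inv}
\lrs\ has the following properties.
\begin{enumerate}
\item[(i)] A closed layer is full and never changes.
\item[(ii)] If $h_i<\rho_j$, then $\sum_kx_{ij}^k=u_{ij}$, and these reservations never change.
\item[(iii)] After the insertion of $j$, the value $f_j$ never increases.
\item[(iv)] Every insertion terminates, and the schedule is feasible.
\end{enumerate}
\end{lem}
\textit{Proof of Lemma~\ref{lem:inv}:}
In Step~\ref{st:close} there is no augmenting path, so the open layer of each reachable slot is full. Augmentations and cancellations affect only open layers. This proves (i).

When $j$ receives its first rank, no slot in its window has a lower level. Suppose that its rank passes from $k$ to $k+1$. A pending slot that stays at level $k$ was not reachable, so the edge from $j$ to it is saturated. Slots of lower level are covered by induction. Moreover, the reservations of $j$ change only in layer $\rho_j$, and their sum in slot $i$ never exceeds $u_{ij}$. As levels only rise, (ii) follows.

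Augmentations for other jobs preserve $f_j$. A slot that rises to level $\rho_j$ brings an empty layer. Closing a layer, executing a slot and cancelling work can only reduce $f_j$. This proves (iii).

The total workload is finite, so by (i) only finitely many layers are closed. If the insertion of $j$ did not end, its rank would eventually exceed all levels. By (ii), its reservation would then be $\sum_iu_{ij}\ge p_j$, a contradiction. After the insertion, the processed work and the outstanding reservations of $j$ always add up to $p_j$. Since the bounds $u_{ij}$ are respected, the schedule is feasible.
\qedsymbol

For $k\in\mathbb Z$, let $U_k$ be the set of slots whose final level is at least $k$, and let $U_k^0\subseteq U_k$ consist of those with $h_i^0\ge k$. Let $S_k$ be the set of slots $i$ whose entire budget $bC_i$ is spent on jobs of rank at least $k$. From here on, ranks are final ranks.

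\begin{lem}\label{lem:budget}
For every $k$, we have $b\,C(S_k)\le C(U_k)$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:budget}:}
By Lemma~\ref{lem:inv}(ii), a job $j$ of rank at least $k$ executes a reservation of $u_{ij}$ in each slot $i\notin U_k$. By~\eqref{eq:cut}, its extra work over the whole horizon is at most $o_j(U_k)$. Summing over these jobs gives the claim.
\qedsymbol

The next lemma is the main step. It charges the content of closed layers to work that $s^*$ does in slots of higher level, or in slots where the budget ran out.

\begin{lem}\label{lem:closed}
For every $k$,
\[
(1+\varepsilon)\,C(U_{k+1}\setminus U_{k+1}^0)\le C(U_{k+1})+C(S_k).
\]
\end{lem}
\textit{Proof of Lemma~\ref{lem:closed}:}
Let $w_j$ be the final reservation of job $j$ in closed layers with index $k$. By Lemma~\ref{lem:inv}(i), the left-hand side equals $\sum_jw_j$. Put $X=U_{k+1}\cup S_k$. By~\eqref{eq:cut}, it suffices to show that $w_j\le o_j(X)$. We may assume $w_j>0$, which implies $\rho_j\ge k$.

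If $\rho_j>k$, then $j$ receives $u_{ij}$ in every slot outside $U_{k+1}$. Hence $w_j\le o_j(U_{k+1})$ by~\eqref{eq:cut}.

Now let $\rho_j=k$. Consider the last execution of Step~\ref{st:close} that closes a layer with index $k$ containing work of $j$. It belongs to the insertion of a later job, since otherwise the rank of $j$ would rise. We claim that at this moment, the processed or reserved work of $j$ in each slot $i\notin X$ equals $u_{ij}$. This is trivial for slots outside $W_j$.

First let $i$ be pending. If its level is below $k$, Lemma~\ref{lem:inv}(ii) applies. Otherwise its level is $k$, and it is not reachable because $i\notin U_{k+1}$. Job $j$ is reachable, through a backward edge from a slot that is being raised. Thus the edge $(j,i)$ is saturated.

Next let $i$ be an executed slot in $W_j$. Just before the closing we have $f_j>0$. By Lemma~\ref{lem:inv}(iii), $f_j$ was also positive after the cancellation in slot $i$. Hence the minimum in Step~\ref{st:extra} was not attained by $f_j$. It was not attained by $q$ either, since then jobs of rank at least $k$ would have used the whole budget, giving $i\in S_k$. So it was attained by the first term, and the claim follows.

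At this moment, the processed and reserved work of $j$ in $X$ is therefore $p_j-\sum_{i\notin X}u_{ij}\le o_j(X)$. By the choice of the moment, this work includes all of $w_j$.
\qedsymbol

\begin{thm}\label{thm:slots}
On inputs with $m$ slots, \lrs\ is $(c,1)$-tracking for
\begin{equation}\label{eq:c}
c=(1+\varepsilon)\Bigl(2+\log_\beta\frac{4m}{\varepsilon}\Bigr)+\frac{2\beta}{\varepsilon}.
\end{equation}
Consequently,
\[
c_{\rm slot}(m)=(1+o(1))\frac{\ln m}{\ln\ln m}.
\]
\end{thm}
\textit{Proof of Theorem~\ref{thm:slots}:}
Lemmas~\ref{lem:budget} and~\ref{lem:closed} give
\begin{equation}\label{eq:rec}
\varepsilon\,C(U_{k+1})\le2\,C(U_{k+1}^0)+C(U_k)/b .
\end{equation}
Define the finite quantity
\[
\Phi=\sum_{k\in\mathbb Z}\beta^kC(U_k)=\frac{\beta}{\beta-1}\sum_i\beta^{h_i}C_i
\]
from the final levels, and define $\Phi^0$ likewise from the initial levels. Multiplying~\eqref{eq:rec} by $\beta^{k+1}$ and summing over $k$ yields $\varepsilon\Phi\le2\Phi^0+\varepsilon\Phi/2$. Thus $\Phi\le4\Phi^0/\varepsilon$. By~\eqref{eq:init}, every slot $i$ satisfies
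\[
\beta^{h_i-h_i^0}\le\beta^{h_i}C_i\le4\beta m/\varepsilon .
\]
So slot $i$ has at most $2+\log_\beta(4m/\varepsilon)$ layers. Each holds at most $(1+\varepsilon)C_i$, and the extra work is at most $bC_i$. Speeds are constant within slots, so~\eqref{eq:c} follows.

For large $m$, choose $\varepsilon=1/\ln\ln m$ and $\beta=\ln m/(\ln\ln m)^3$. Then~\eqref{eq:c} is $(1+o(1))\ln m/\ln\ln m$, which matches Theorem~\ref{thm:lower}.
\qedsymbol

The proof does not use the particular form of $u_{ij}$. It remains valid if each job arrives with a separate speed limit for every slot of its window.

\section{Continuous-time scheduling}\label{sec:range}
The profile of Section~\ref{sec:lower} has a very large range. We now show that this is unavoidable when chargers are slightly faster. The \emph{Banded Dispatch Scheduler} (\bds) cuts the profile into horizontal bands. It divides each arriving job among queues attached to these bands, and serves each queue by \edf.

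\subsection{Preliminaries}
Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/3$. Rescale so that $1\le P\le\Delta$, where $\Delta\ge4$, and let $L=\lfloor\log_2\Delta\rfloor+1$. For each \emph{band} $g\in\{1,\dots,L\}$ define
\[
E_g=\{t: P(t)\ge2^{g-1}\},\qquad\mu_g(X)=2^g|X\cap E_g|,
\]
and put $E_{L+1}=\emptyset$. If $g(t)$ is the highest band with $t\in E_{g(t)}$, then
\begin{equation}\label{eq:bands}
P(t)<2^{g(t)},\qquad\sum_{g\le g(t)}2^g\le4P(t).
\end{equation}

For a job $j$, let $g_j$ be the highest band with
\begin{equation}\label{eq:usable}
\ell_j|W_j\cap E_{g_j}|\ge(1-\eta)p_j .
\end{equation}
It exists because band $1$ qualifies. Put $v_j=\max_{g\le g_j}\mu_g(W_j)$. The job will use only the bands in
\[
A_j=\{g\le g_j:\mu_g(W_j)\ge v_j/L\}.
\]
For a set $B$ of jobs, let $p(B)=\sum_{j\in B}p_j$, and let
\[
\Gamma(B)=\sum_{g=1}^L\mu_g\Bigl(\bigcup_{j\in B:\,g\in A_j}W_j\Bigr)
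\]
be the capacity available to it.

We use the following standard \emph{covering property}. A finite family of intervals has a subfamily with the same union that covers no point more than twice; any minimal such subfamily will do. Hence, if two measures satisfy $\phi(X)\le\psi(X)$ for every member $X$, then $\phi\le2\psi$ holds for the union.

\begin{lem}\label{lem:hall}
If the instance fits $P$, then $p(B)\le3\Gamma(B)/\eta$ for every set $B$ of jobs.
\end{lem}
\textit{Proof of Lemma~\ref{lem:hall}:}
By the choice of $g_j$, the schedule $s^*$ does less than $(1-\eta)p_j$ work on $j$ during $E_{g_j+1}$. So it does at least $\eta p_j$ at times with $g(t)\le g_j$. By~\eqref{eq:bands},
\[
\eta\,p(B)\le\sum_g\mu_g\Bigl(\bigcup_{j\in B:\,g\le g_j}W_j\Bigr).
\]
The pairs $(j,g)$ with $g\in A_j$ contribute at most $\Gamma(B)$. For the other pairs, fix $g$ and group the jobs by a band $g^*\in A_j$ that attains $v_j$. Within a group, $\mu_g(W_j)\le\mu_{g^*}(W_j)/L$. By the covering property, the group contributes at most $2/L$ times the term of $\Gamma(B)$ with index $g^*$. Summing over $g$ and $g^*$ gives at most $2\Gamma(B)$.
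\qedsymbol

The measures $\mu_g$ may be concentrated at very different times. We therefore sort the jobs into classes, each of which has one common measure of length. The \emph{pivot} of job $j$ is the unique integer in $[\min A_j,\max A_j]$ that is divisible by the highest power of two. This rule is borrowed from conflict-free coloring of intervals~\cite{ELRS}. The jobs with pivot $\pi$ form a \emph{class}, with the measure $\nu=\mu_1+\dots+\mu_\pi$. Note that $\nu$ has positive density on the whole horizon.

\begin{lem}\label{lem:pivot}
Each band is used by at most $\log_2(2L)$ classes. For every job $j$ of a class and every $g\in A_j$,
\begin{equation}\label{eq:clock}
\mu_g(W_j)\le L\,\nu(W_j),\qquad\nu(W_j)\le Lv_j\le L^2\mu_g(W_j).
\end{equation}
\end{lem}
\textit{Proof of Lemma~\ref{lem:pivot}:}
Suppose that the pivot $\pi$ of $j$ is an odd multiple of $2^e$. Then $\pi$ and all bands of $A_j$ lie strictly between two consecutive multiples of $2^{e+1}$. So any $g\in A_j$ determines $\pi$ once $e$ is given, and $0\le e\le\log_2L$. Further, $\min A_j\le\pi\le g_j$ implies $v_j/L\le\nu(W_j)\le Lv_j$. With $v_j/L\le\mu_g(W_j)\le v_j$, this gives~\eqref{eq:clock}.
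\qedsymbol

\subsection{Algorithm formulation}
Classes are scheduled independently, so we fix one class until the proof of Theorem~\ref{thm:range}. Put
\[
a=12/\eta,\qquad\Lambda=8L^3,\qquad K=\lceil18\log_2(2L)\rceil .
\]
The class has a queue $(g,k)$ for each band $g$ and each \emph{tier} $k\in\{1,\dots,K\}$. Let $y_j^{g,k}$ be the work of job $j$ placed in this queue, initially zero. If it is positive, we call it a \emph{piece}.

The \emph{size} $z_j$ is the smallest integer power of $\Lambda$ that is at least $\nu(W_j)$. A \emph{test interval} of $j$ is an interval $X$ with $W_j\subseteq X\subseteq[0,T)$ and $\nu(X)\le(\Lambda+1)z_j$. The test for $X$ in queue $(g,k)$ is
\begin{equation}\label{eq:test}
\sum_{i:\ W_i\subseteq X,\ z_i\le z_j}y_i^{g,k}\le a\,\mu_g(X).
\end{equation}
Thus a job ignores larger jobs and very long intervals. It suffices to check the finitely many $X$ whose endpoints are release times and deadlines of known jobs. Jobs are dispatched one by one, in order of release, by Algorithm~\ref{alg:bds}.

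\begin{algorithm}
\caption{\bds\ at the release of job $j$}\label{alg:bds}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\FOR{each $g\in A_j$}
\IF{\eqref{eq:test} holds for all test intervals of $j$}
\STATE Increase $y_j^{g,k}$ until all work of $j$ is placed, or~\eqref{eq:test} is tight for some test interval of $j$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Queue $(g,k)$ runs only during $E_g$, with total speed at most $H_g=32a\,2^g/\eta^2$. The piece of job $j$ has the speed limit
\begin{equation}\label{eq:piece}
(1+\eta)\,y_j^{g,k}/|W_j\cap E_g| .
\end{equation}
The unfinished pieces are ordered by deadline, with ties broken by dispatch order. In this order, each receives the minimum of its limit and the speed still available in the queue.

\subsection{Algorithm analysis}
We show that all work is placed, that no queue is overloaded, and that \edf\ meets the deadlines. The first proof is a local form of the halving argument of~\cite{ANR}. The restriction to test intervals keeps it independent of the length of the horizon.

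\begin{lem}\label{lem:placed}
If the instance fits $P$, then Algorithm~\ref{alg:bds} places all work of every job.
\end{lem}
\textit{Proof of Lemma~\ref{lem:placed}:}
Suppose that a job $j_0$ of size $z$ has work left after tier $K$, and stop the algorithm there. For $0\le k\le K$, obtain $Z_k$ by extending $W_{j_0}$ on each side by $\nu$-measure $(K-k)(\Lambda+1)z$, or up to the end of the horizon. Let $B_k$ be the set of dispatched jobs that have size at most $z$, have their window in $Z_k$, and had work left after tier $k$. For $k=0$, the last condition is void.

Fix $k\ge1$ and a band $g$. Every $j\in B_k$ with $g\in A_j$ has a test interval $X_j$ for which the left-hand side of~\eqref{eq:test} is at least $a\mu_g(X_j)$. This interval lies in $Z_{k-1}$, so all jobs contributing to that side belong to $B_{k-1}$. Choose a subfamily of the $X_j$ with the same union that covers no point more than twice. It counts each piece at most twice, and hence
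\[
a\,\mu_g\Bigl(\bigcup_{j\in B_k:\,g\in A_j}W_j\Bigr)\le2\sum_{i\in B_{k-1}}y_i^{g,k}.
\]
Summing over $g$ and applying Lemma~\ref{lem:hall} gives
\[
\Gamma(B_k)\le\frac2a\,p(B_{k-1})\le\frac12\,\Gamma(B_{k-1}).
\]

As $j_0\in B_K$, inequality~\eqref{eq:clock} gives $\Gamma(B_K)\ge v_{j_0}>z/(\Lambda L)$. By~\eqref{eq:clock} and the covering property,
\[
\Gamma(B_0)\le2L^2\nu(Z_0)\le6K\Lambda L^2z .
\]
Therefore $2^K<6K\Lambda^2L^3=384KL^9$. However, our choice of $K$ ensures $2^K/K\ge2^{K/2}\ge512L^9$, a contradiction.
\qedsymbol

Since small jobs do not test long intervals, jobs of many different sizes could conceivably overload such an interval together. The next lemma excludes this.

\begin{lem}\label{lem:load}
For every queue $(g,k)$ and every interval $Y$,
\[
\sum_{j:\,W_j\subseteq Y}y_j^{g,k}\le4a\,\mu_g(Y).
\]
\end{lem}
\textit{Proof of Lemma~\ref{lem:load}:}
Consider only jobs with a piece in this queue. Write $y(B)$ for the total work of the pieces of a job set $B$, and write $\mu=\mu_g$. We first show that if all jobs in $B$ are released in $[t_0,t_1]$ and have size at most $z$, then
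\begin{equation}\label{eq:ind}
\frac{y(B)}{a}\le\mu([t_0,t_1])+\frac{2L}{\Lambda}\nu([t_0,t_1])+2Lz .
\end{equation}

We use induction on $|B|$, the empty set being trivial. We may assume that $z$ is the largest size in $B$. Let $j$ be the last dispatched job of that size in $B$, and let $t$ be the smallest point of $[t_0,r_j]$ with $\nu([t,r_j])\le\Lambda z$. We split $B$ into three parts.

The set $B'$ contains the jobs released before $t$. If it is nonempty, then $t>t_0$ and $\nu([t,r_j])=\Lambda z$. The last term of the induction hypothesis then equals $(2L/\Lambda)\nu([t,r_j])$. In either case,
\[
y(B')/a\le\mu([t_0,t])+(2L/\Lambda)\,\nu([t_0,r_j]).
\]

The set $B''$ contains the other jobs dispatched no later than $j$, including $j$. Let $X$ be the smallest interval containing their windows. The part of $X$ before $r_j$ lies in $[t,r_j]$. The remaining part lies in the window with the latest deadline, so it has $\nu$-measure at most $z$ and, by~\eqref{eq:clock}, $\mu$-measure at most $Lz$. Thus $X$ is a test interval of $j$. Since $j$ has a piece in the queue, \eqref{eq:test} held after this piece was placed. So
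\[
y(B'')/a\le\mu([t,r_j])+Lz .
\]

The set $B'''$ contains the jobs dispatched after $j$. Their sizes are at most $z/\Lambda\le z/2$, so by induction
\[
y(B''')/a\le\mu([r_j,t_1])+(2L/\Lambda)\,\nu([r_j,t_1])+Lz .
\]
The three bounds add up to~\eqref{eq:ind}.

We turn to $Y$. By treating the components of the union of the windows in $Y$ separately, we may assume that $Y$ equals this union. Then $\nu(Y)\le2L^2\mu(Y)$, by~\eqref{eq:clock} and the covering property. Let $z$ be the smallest integer power of $\Lambda$ with $z\ge\nu(Y)$. All jobs with window in $Y$ have size at most $z$.

For those of size $z$ or $z/\Lambda$, the interval $Y$ is a test interval. Applying~\eqref{eq:test} to the last job of each of these two sizes bounds their pieces by $2a\mu(Y)$ in total. The other jobs have size at most $z/\Lambda^2<\nu(Y)/\Lambda$. By~\eqref{eq:ind}, their pieces add up to at most
\[
a\mu(Y)+4aL\,\nu(Y)/\Lambda\le2a\mu(Y).
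\]
This proves the lemma.
\qedsymbol

The final step is a variant of the known analysis of \edf\ for jobs with slack~\cite{PSTW,CMS}. We include a proof that allows different speed limits.

\begin{lem}\label{lem:edf}
Every piece is completed by its deadline.
\end{lem}
\textit{Proof of Lemma~\ref{lem:edf}:}
Fix a queue $(g,k)$ and remove all times outside $E_g$ from the time axis. On the new axis, by Lemma~\ref{lem:load}, the pieces with windows inside an interval of length $w$ have total work at most $\delta w$, where $\delta=4a\,2^g$. Put $\theta=\eta/(1+\eta)$. By~\eqref{eq:piece}, a piece is complete once it has run at its limit for a fraction $1-\theta$ of its window.

Suppose that some piece is late. Let $j$ be the first such piece in the \edf\ order, and let $d$ be its deadline. Delete all pieces that come after $j$ in this order, which does not affect the others. Call a time \emph{busy} if the queue runs at speed $H_g$. At all other times, every released and unfinished piece runs at its limit. Hence more than a fraction $\theta$ of $[r_j,d)$ is busy. Let $t\le r_j$ be the earliest release time for which at least a fraction $\theta/2$ of $[t,d)$ is busy.

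Consider a piece $i$ with $r_i<t$ that is unfinished at time $t$. The non-busy time in $[r_i,t)$ is less than $(1-\theta)(d-r_i)$. So the busy time in $[r_i,d)$ exceeds $\theta(d-r_i)-(d-t)$. By the choice of $t$, it is also less than $\theta(d-r_i)/2$. It follows that $d-r_i<2(d-t)/\theta$.

Thus all work done in $[t,d)$ belongs to pieces with windows inside one interval of length $2(d-t)/\theta$. This gives $H_g\theta/2\le2\delta/\theta$. Since $\eta\le1/3$, we obtain $H_g\le4\delta/\theta^2<8\delta/\eta^2=H_g$, a contradiction.
\qedsymbol

\begin{thm}\label{thm:range}
Let $\varepsilon\in(0,1]$ and $\Delta\ge4$. On profiles of range at most $\Delta$, \bds\ is $(c,1+\varepsilon)$-tracking with $c=O(\varepsilon^{-3}(\log\log\Delta)^2)$. Consequently, for every fixed $\sigma>1$,
\[
(1-o(1))\frac{\ln\ln\Delta}{\ln\ln\ln\Delta}\le c_{\rm range}(\Delta,\sigma)\le O\bigl((\log\log\Delta)^2\bigr).
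\]
\end{thm}
\textit{Proof of Theorem~\ref{thm:range}:}
By Lemmas~\ref{lem:placed} and~\ref{lem:edf}, every job is completed within its window. All pieces of job $j$ lie in bands $g\le g_j$. By~\eqref{eq:usable} and~\eqref{eq:piece}, their limits add up to at most
\[
\frac{1+\eta}{1-\eta}\,\ell_j\le(1+\varepsilon)\ell_j .
\]
By Lemma~\ref{lem:pivot}, each band has at most $K\log_2(2L)$ nonempty queues over all classes. Using~\eqref{eq:bands}, we find
\[
\pf_s(t)\le K\log_2(2L)\sum_{g\le g(t)}H_g\le\frac{1536\,K\log_2(2L)}{\eta^3}P(t).
\]
Both $K$ and $\log_2(2L)$ are $O(\log\log\Delta)$. The lower bound is Theorem~\ref{thm:lower}.
\qedsymbol

\section{Conclusion}\label{sec:conclusion}
We have quantified how far an online EV schedule must exceed a profile that suffices offline. On $m$ slots, the optimal headroom is $(1+o(1))\ln m/\ln\ln m$, so no fixed safety margin works for all profiles. With slightly faster chargers, the optimal headroom is $(\log\log\Delta)^{\Theta(1)}$, regardless of the number of vehicles and the length of the horizon. These are worst-case results, and we have not optimized the constants of \bds\ for practical use.

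Several questions remain. The exponent of $\log\log\Delta$ lies between one and two, and our upper bound in terms of $\Delta$ does not cover $\sigma=1$. The lower bound uses slots of very different lengths, so equal slots may allow a better dependence on $m$. Finally, its profile comes from a feasible schedule that does not minimize energy. Profiles that are promised to be optimal may need less headroom.

\end{document}
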